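\documentclass[12pt]{article}
\usepackage{amsfonts,latexsym,fullpage,amsmath,amssymb}

\newcommand{\cP}{{\bf P}}
\newcommand{\x}{{\bf x}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\qed}{\hfill $\Box$}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\title{An elementary proof of the sample size bound\\
for learning sparse Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a Bayesian network on $n$ ordered variables whose graph is
unknown but has in-degree at most $\Delta$. Wocjan, Janzing, and Beth
showed that a compatible graph, and hence the joint measure, can be
found from the probabilities of the $(2\Delta+1)$-tuples, and that a
sample of size linear in $n$ estimates all these probabilities at once.
We prove the first statement by multiplying out a square and the second
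by multiplying out an even power. The proofs use no $d$-separation,
VC theory, entropy, or exponential moments. They need only
$(\Delta+1)$-tuples and a sample of size logarithmic in $n$.
\end{abstract}

\section{Introduction}
A joint distribution of $n$ variables with $d$ values each is a table
with $d^n$ entries, far too many to estimate one by one. The situation
improves if the variables come in a known order and each is directly
influenced by at most $\Delta$ earlier ones, even if nobody tells us
which ones. Wocjan, Janzing, and Beth \cite{WJB} made this precise in a
result with two parts. The probabilities of the $(2\Delta+1)$-tuples
suffice to find a compatible graph of in-degree at most $\Delta$ (their
Theorem~4). For fixed $k$, the probabilities of all $k$-tuples can be
learned simultaneously, to any fixed accuracy and reliability, from
$O(n)$ observations (their Theorem~7). Their proof of the first part
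tests conditional independencies for pairs of candidate sets and
appeals to $d$-separation and the contraction rule. The second part
rests on the uniform convergence theorem of Vapnik and Chervonenkis.

The simplest alternative we know of is the entropy method, which goes
back to Chow and Liu \cite{CL} for trees and to H\"offgen
\cite{Hoeffgen} for bounded in-degree. H\"offgen already obtained a
sample size logarithmic in $n$; see the account in \cite{AKN}. In the
present setting one chooses for each node the parents that minimize its
conditional entropy, and controls the relative frequencies by
Hoeffding's inequality \cite{Hoeffding} and a union bound. This route is
short once two analytic results are granted. The first is the
nonnegativity of conditional mutual information together with its case
of equality, which comes from the strict concavity of the logarithm.
The second is Hoeffding's inequality, which comes from estimating an
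exponential moment and optimizing a parameter.

Here we replace the first of these by a one-line identity and the
second by a count of monomials. This gives a complete proof of both
parts (Theorems~\ref{Structure} and~\ref{Sample} below) that takes
nothing for granted beyond Markov's inequality and $m!\geq(m/e)^m$.

Both devices are classical. Our score is the probability of a correct
guess that underlies Goodman and Kruskal's $\tau$ \cite{GK}, and it is
equivalent to Brier's quadratic score \cite{Brier}. It is known in
feature selection that such scores increase with the conditioning set
and stay constant exactly under conditional independence; see Huang,
Shi, and Wang \cite{HSW}, the work closest to Section~3, and Azadkia and
Chatterjee \cite{AC}. Optimizing a score node by node along an ordering
is standard \cite{TK}. So is bounding a tail by counting the terms of an
even moment \cite[Section~2.1]{Tao}. What we offer is the short proof
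obtained by putting these together; we do not claim the sharper bounds
as new.

\section{Bayesian networks}
We first fix the notation. The variables $X_1<\dots<X_n$ have joint
distribution $P$, and each takes at most $d$ values. We write
$V_j:=\{X_1,\dots,X_{j-1}\}$ for the set of predecessors of $X_j$. The
{\em probabilities of the $k$-tuples} are the marginals of $P$ on sets of
at most $k$ variables. We do not assume that $P$ is strictly positive.
If a condition $\bu$ has probability zero, $P(\cdot|\bu)$ denotes an
arbitrary fixed distribution. The empty tuple has probability $1$.

\begin{definition}[Markov compatibility]${}$\\
A directed graph $G$ on the variables is consistent with the ordering
if the parent set $\cP_j$ of each $X_j$ lies in $V_j$. Its in-degree is
$\max_j|\cP_j|$. We call $P$ Markov relative to such a graph if
\begin{equation}\label{eq:factor}
P(x_1,\dots,x_n)=\prod_{j=1}^n P(x_j|{\bf p}_j)\,,
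\end{equation}
where ${\bf p}_j$ lists the values of the variables in $\cP_j$.
\end{definition}

As usual \cite{Pearl}, this condition can be read one node at a time.
When a node $X_j$ and a set $K\subseteq V_j$ are under discussion, $x$
denotes a value of $X_j$, $\bv$ a value of $V_j$, and $\bu$ a value of
$K$. If $\bu$ and $\bv$ occur together, $\bu$ is the restriction of $\bv$
to $K$.

\begin{definition}[Sufficient set]${}$\\
A set $K\subseteq V_j$ is sufficient for $X_j$ if $P(x|\bv)=P(x|\bu)$
whenever $P(\bv)>0$, or equivalently if
\begin{equation}\label{eq:suff}
P(x,\bv)=P(\bv)\,P(x|\bu)\quad\mbox{for all $x$ and $\bv$.}
\end{equation}
\end{definition}

For a graph consistent with the ordering, {\em Eq.~(\ref{eq:factor})
holds if and only if every $\cP_j$ is sufficient for $X_j$.} Indeed,
applying Eq.~(\ref{eq:suff}) for $j=n,\dots,1$ gives
Eq.~(\ref{eq:factor}). Conversely, summing Eq.~(\ref{eq:factor}) over
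$x_n,\dots,x_{j+1}$, in this order, shows that $P(x_1,\dots,x_j)$ is the
product of the first $j$ factors. Comparing the cases $j$ and $j-1$
gives Eq.~(\ref{eq:suff}).

\section{Finding a network with bounded in-degree}
Good parents should be good predictors. Suppose that we see the value
$\bu$ of $K$ and guess $X_j$ by drawing from $P(\cdot|\bu)$. The guess is
right with probability
\begin{equation}\label{eq:score}
s_j(K):=\sum_{x,\bu}P(x,\bu)\,P(x|\bu)=\sum_{x,\bu}P(\bu)\,P(x|\bu)^2\,.
\end{equation}
We call this number the {\em score} of $K$. It depends only on the joint
distribution of the $|K|+1$ variables involved.

\begin{theorem}[Graph structure from scores]\label{Structure}${}$\\
Let $P$ be Markov relative to an unknown graph $G$ that is consistent
with the ordering and has in-degree at most $\Delta$. For each $j$ let
$K_j$ have the highest score among the subsets of $V_j$ with at most
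$\Delta$ elements. Then $P$ is Markov relative to the graph $\tilde G$
with parent sets $K_1,\dots,K_n$. In particular, a compatible graph of
in-degree at most $\Delta$, and $P$ itself, can be computed from the
probabilities of the $(\Delta+1)$-tuples.
\end{theorem}
{\bf Proof:} For every $K\subseteq V_j$ we have
\begin{equation}\label{eq:square}
\sum_{x,\bv}P(\bv)\bigl(P(x|\bv)-P(x|\bu)\bigr)^2
=s_j(V_j)-2s_j(K)+s_j(K)=s_j(V_j)-s_j(K)\,.
\end{equation}
To see this, multiply out the square and, in the last two terms, sum
over the variables of $V_j\setminus K$. This yields the two expressions
in Eq.~(\ref{eq:score}).

Hence $s_j(K)\leq s_j(V_j)$, with equality exactly when $K$ is
sufficient. The parent set of $X_j$ in $G$ is one of the candidates and
attains this bound. So the best candidate $K_j$ attains it too, and is
therefore sufficient. Thus Eq.~(\ref{eq:factor}) holds for $\tilde G$.
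Each score compared, and each factor in this product, involves at most
$\Delta+1$ variables. \qed

\medskip
Since $\Delta+1\leq 2\Delta+1$, this contains Theorem~4 of \cite{WJB}.
If ties are broken in favor of smaller sets, no proper subset of $K_j$
is sufficient, so we obtain minimal parent sets without a pruning step.
There are at most $n^\Delta$ candidates per node, and comparing them
takes only rational operations.

It is remarked in \cite{WJB} that at least $(\Delta+2)$-tuples are
needed, in order to test conditional independencies. The theorem shows
that the graph can be found without such tests. The tuple size
$\Delta+1$ cannot be lowered for $\Delta\geq1$. Let
$X_1,\dots,X_{\Delta+1}$ be independent fair bits and let $X_{\Delta+2}$
be the sum modulo $2$ of some $\Delta$ of them. These summands have to
be the parents of $X_{\Delta+2}$, yet all $\Delta$-tuples are uniformly
distributed whichever summands were chosen.

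\section{Estimating the probabilities of $k$-tuples}
It remains to obtain the probabilities of the tuples from data. Let
$\x^1,\dots,\x^l$ be drawn independently from $P$, and let $f(C)$ be the
fraction of these observations that lie in an event $C$. A
{\em $k$-cylinder} is an event that prescribes the values of $k$
variables, where $1\leq k\leq n$. It is given by $k$ pairs, each
consisting of a variable and a value, so there are at most $(nd)^k$ such
events. For $\epsilon>0$ let $R_\epsilon$ be the risk, i.e.\ the
probability, that $|f(C)-P(C)|>\epsilon$ for at least one $k$-cylinder
$C$.

\begin{theorem}[Sample size]\label{Sample}${}$\\
Let $P$ be arbitrary and let $m$ be a positive integer. If
$l\geq 6m/\epsilon^2$, then $R_\epsilon<(nd)^k\,2^{-m}$. In particular,
for $0<\delta<1$ we have $R_\epsilon<\delta$ as soon as
\begin{equation}\label{eq:size}
l\geq\frac{6}{\epsilon^2}
\Bigl\lceil k\log_2(nd)+\log_2\frac1\delta\Bigr\rceil\,.
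\end{equation}
\end{theorem}
{\bf Proof:} The risk is zero for $\epsilon\geq1$, so let $\epsilon<1$.
Then $m\leq l$. Fix a $k$-cylinder $C$ and put
$Z_i:={\bf 1}_C(\x^i)-P(C)$. The $Z_i$ are independent, have mean zero,
satisfy $|Z_i|\leq1$, and add up to $l\,(f(C)-P(C))$.

Multiply out $(Z_1+\dots+Z_l)^{2m}$ into products
$Z_{i_1}\cdots Z_{i_{2m}}$. A product in which some index occurs exactly
once has mean zero. Any other product has mean at most $1$ and contains
at most $m$ different indices. It can thus be obtained by choosing an
$m$-subset of $\{1,\dots,l\}$ and then choosing each of the $2m$ indices
from this subset. Therefore
\[
{\mathbb E}\,(Z_1+\dots+Z_l)^{2m}\leq\binom{l}{m}m^{2m}
\leq\frac{l^m m^{2m}}{m!}\leq(e\,l\,m)^m\,.
\]
By Markov's inequality, $|f(C)-P(C)|>\epsilon$ has probability at most
\[
\frac{(e\,l\,m)^m}{(\epsilon l)^{2m}}
=\Bigl(\frac{e\,m}{\epsilon^2 l}\Bigr)^m
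\leq\Bigl(\frac e6\Bigr)^m<2^{-m}\,.
\]
Summing over the $k$-cylinders proves the claim. \qed

\medskip
The right side of (\ref{eq:size}) grows only logarithmically with $n$,
so this contains Theorem~7 of \cite{WJB}. Taking $m=n$ also recovers the
conclusion reached at the end of their proof: with the linear sample
size $l=\lceil 6n/\epsilon^2\rceil$ the risk is below $(nd)^k2^{-n}$,
which decays exponentially in $n$. The constant $6$ is not optimal, and
Hoeffding's inequality gives a smaller one.

Both parts of the result are now proved. As a supplement, we note what
happens when the rule of Theorem~\ref{Structure} is applied to the
relative frequencies. Keep the hypothesis of that theorem, let
$\Delta<n$, and suppose that $|f(C)-P(C)|\leq\epsilon$ for all
$(\Delta+1)$-cylinders. Multiplying out
$\sum_{x,\bu}P(\bu)(P(x|\bu)-q(x|\bu))^2\geq0$ shows that
\[
s_j(K)=\max_q\sum_{x,\bu}P(x,\bu)
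\Bigl(2q(x|\bu)-\sum_y q(y|\bu)^2\Bigr)\,,
\]
where $q$ runs over all conditional distributions. The same holds for
$f$ in place of $P$, and the bracket always lies in $[-1,1]$. For
$|K|\leq\Delta$, replacing $P$ by $f$ therefore changes the score by at
most $\sum_{x,\bu}|f(x,\bu)-P(x,\bu)|\leq d^{\Delta+1}\epsilon$. So the
set selected from the data has a true score within
$2d^{\Delta+1}\epsilon$ of $s_j(V_j)$. In other words, its mean square
error in Eq.~(\ref{eq:square}) is at most $2d^{\Delta+1}\epsilon$, however
small the individual probabilities may be.

\section{Conclusions}
The result of Wocjan, Janzing, and Beth follows from two expansions.
The amount by which a set of predecessors falls short of the best
possible score is a sum of squares. It vanishes for the true parents,
and so it vanishes for the best candidate. In an even power of a
sampling error, only the terms in which every index is repeated
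contribute to the mean, and there are few of them. For fixed in-degree,
number of values, accuracy, and reliability, $O(\log n)$ observations
thus suffice to estimate the probabilities of all $(\Delta+1)$-tuples,
and the exact values of these probabilities determine a compatible
sparse graph and the joint measure.

\begin{thebibliography}{99}

\bibitem{WJB} P.~Wocjan, D.~Janzing, and Th.~Beth.
Required sample size for learning sparse Bayesian networks with many
variables. arXiv:cs/0204052, 2002.

\bibitem{CL} C.~K.~Chow and C.~N.~Liu.
Approximating discrete probability distributions with dependence trees.
{\em IEEE Trans.\ Inform.\ Theory} 14:462--467, 1968.

\bibitem{Hoeffgen} K.-U.~H\"offgen.
Learning and robust learning of product distributions.
In {\em Proc.\ 6th Conference on Computational Learning Theory}, 1993.

\bibitem{AKN} P.~Abbeel, D.~Koller, and A.~Y.~Ng.
Learning factor graphs in polynomial time and sample complexity.
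{\em J.\ Mach.\ Learn.\ Res.} 7:1743--1788, 2006.
Conference version: arXiv:1207.1366.

\bibitem{Hoeffding} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em J.\ Amer.\ Statist.\ Assoc.} 58:13--30, 1963.

\bibitem{GK} L.~A.~Goodman and W.~H.~Kruskal.
Measures of association for cross classifications.
{\em J.\ Amer.\ Statist.\ Assoc.} 49:732--764, 1954.

\bibitem{Brier} G.~W.~Brier.
Verification of forecasts expressed in terms of probability.
{\em Monthly Weather Review} 78:1--3, 1950.

\bibitem{HSW} W.~Huang, Y.~Shi, and X.~Wang.
A nominal association matrix with feature selection for categorical
data. arXiv:1307.7841, 2013. See also arXiv:1109.2553.

\bibitem{AC} M.~Azadkia and S.~Chatterjee.
A simple measure of conditional dependence.
{\em Ann.\ Statist.} 49, 2021. arXiv:1910.12327.

\bibitem{TK} M.~Teyssier and D.~Koller.
Ordering-based search: a simple and effective algorithm for learning
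Bayesian networks. In {\em Proc.\ 21st Conference on Uncertainty in
Artificial Intelligence}, 2005. arXiv:1207.1429.

\bibitem{Tao} T.~Tao.
{\em Topics in Random Matrix Theory}. American Mathematical Society, 2012.

\bibitem{Pearl} J.~Pearl.
{\em Probabilistic Reasoning in Intelligent Systems}.
Morgan Kaufmann, 1988.

\end{thebibliography}

\end{document}
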